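\documentclass[12pt]{amsart}

\usepackage{geometry,enumitem,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}

\title[Monge's Problem with Finitely Many Controls]{Monge's Problem with Finitely Many Controls and Free End Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal transport when particles switch among finitely many smooth vector fields, pay a running cost that does not depend on time, and stop when they choose. Optimal trajectories may then merge, branch and chatter. We prove, in every dimension, that an optimal map exists from any absolutely continuous source to any target at finite cost, in two situations: for every controllable dynamics and all running costs outside a set of infinite codimension; and for every running cost, minimum time included, and all dynamics outside such a set, with no controllability. The reason is that singular and chattering optimal trajectories can only start from a null set. Genericity is needed: Monge's problem can fail to have a solution for a smoothly weighted $\ell^\infty$ norm in the plane.
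\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Bernard and Buffoni \cite{BB} solved Monge's problem when the cost of moving $x$ to $y$ is the least action of a supercritical Tonelli Lagrangian over curves of arbitrary duration. Ghoussoub, Kim and Palmer \cite{GKP} replaced the Lagrangian by a control system with control set $\A$, and considered
\[
c(x,y)=\inf_{\tau,A(\cdot)}\Big\{\int_0^\tau K\big(t,\gamma,A\big)\,dt;\ \dot\gamma=f(\gamma,A),\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}.
\]
If $\Pi(\mu,\nu)$ denotes the set of transport plans between two probability measures on $\R^n$, the optimal total cost is
\[
V(\mu,\nu)=\inf\Big\{\int c\,d\pi;\ \pi\in\Pi(\mu,\nu)\Big\}.
\]
A central question of \cite{GKP} is whether this value is attained without randomization, so that each initial point has one trajectory, one end time and one destination. The answer given there is positive when $K$ is strictly monotone in $t$ and the Hamiltonian is smooth. This leaves out the stationary case, which contains Monge's original problem and all minimum time problems. It also leaves out the finite control sets that are among the motivations of that paper.

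Here we treat the stationary case with $\A$ finite. We write $f_A=f(\cdot,A)$ and $K_A=K(\cdot,A)$, so that the Hamiltonian is
\[
H(q,p)=\max_{A\in\A}\big\{p\cdot f_A(q)-K_A(q)\big\}.
\]

The known solutions of Monge's problem rest on one of three features. The first is smoothness and uniform convexity, as in \cite{EG,CFM,TW,FM,BB}. The second is translation invariance, which allowed Ambrosio, Kirchheim and Pratelli \cite{AKP} to treat crystalline norms, and Champion and De Pascale \cite{CD} to treat all norms; see also \cite{BD}. The third is the absence of branching, combined with a volume contraction estimate \cite{BC,DR}. For control systems, we refer to \cite{AL,FR} for fixed end times and smooth Hamiltonians, and to \cite{SH} for finitely supported targets. Our costs have none of these three features. Trajectories merge along singular arcs and leave them at arbitrary times, and they may switch infinitely often in a bounded interval. A perturbation of the data does not in general remove such behaviour \cite{Ku,ZB}.

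Our main result, Theorem \ref{thm:Monge}, provides a Borel map $T$ with
\begin{equation}\label{eqn:Monge}
T_\#\mu=\nu,\qquad \int c\big(x,T(x)\big)\,\mu(dx)=V(\mu,\nu),
\end{equation}
for every absolutely continuous $\mu$ and every $\nu$ with $V(\mu,\nu)<\infty$, in each of the following situations:
\begin{enumerate}[label=(\alph*)]
\item $f$ is any smooth controllable dynamics, and $K$ is generic;
\item $K$ is any smooth positive running cost, and $f$ is generic.
\end{enumerate}
The exceptional sets have infinite codimension and do not depend on $\mu$ or $\nu$. In (b) the cost may be infinite on an open set; for instance, (b) covers the minimum time cost of a generic system $\dot q=g_0(q)+u\,g_1(q)$, $|u|\le1$, in any dimension.

Neither hypothesis in (a) can be dropped. We construct a smooth weight on the plane, as close to $1$ as we like, for which \eqref{eqn:Monge} fails for the weighted $\ell^\infty$ norm and two bounded densities. The theorems of \cite{AKP,CD} are therefore unstable under smooth conformal perturbations. We also construct a non-controllable system for which \eqref{eqn:Monge} fails for every running cost.

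The existence of $T$ comes from a result in optimal control, Theorem \ref{thm:bang}: from almost every point, all the trajectories used by an optimal plan begin with one and the same constant control. Its proof has three ingredients.
\begin{itemize}
\item A preorder on $\R^{n+1}$, which replaces the Kantorovich potential when controllability fails.
\item A restriction on the costates of any trajectory that does not begin with a constant control. No regularity of the control is assumed.
\item An almost everywhere Frobenius theorem for the preorder. The gradient of a Lipschitz function need not satisfy any integrability condition on a set of positive measure \cite{Al}. The missing second order information is supplied by varying the time spent on each control, which is allowed because the end time is free.
\end{itemize}

Preorders were used in optimal transport by Bianchini and Caravenna \cite{BCa}. Our transversality arguments follow the tradition of the corank one theorems of Bonnard--Kupka \cite{BK} and Chitour--Jean--Tr\'elat \cite{CJT}, and Lemma \ref{lem:perfect} is a smooth counterpart of an analytic argument of Sussmann \cite{Su}. For generic single-input systems, the switching times along one extremal were studied in \cite{Ag,BS}. Those results allow chattering, and do not measure the set of points from which it starts. The final reduction to one dimension goes back to Sudakov \cite{S}.

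Section \ref{sec:dual} introduces the preorder, and Section \ref{sec:generic} the generic conditions. Section \ref{sec:necessary} studies costates, and Section \ref{sec:maps} contains the main theorems. The counterexamples are in Section \ref{sec:examples}, and in the last section we return to crystalline norms.

\section{The primal problem and a substitute for its dual}\label{sec:dual}

Let $C_b^\infty$ be the Fr\'echet space of smooth functions on $\R^n$ that are bounded together with each of their derivatives. The first hypothesis below is always in force. The second is assumed only where stated.
\begin{enumerate}[label=\textbf{H\arabic*}]\setcounter{enumi}{-1}
\item\label{H0} The set $\A$ is finite, the functions $K_A$ and the components of the $f_A$ belong to $C_b^\infty$, and $\inf K_A>0$.
\item\label{H1} For every $q$, the origin is interior to the convex hull of $\{f_A(q);\ A\in\A\}$.
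\end{enumerate}

A \emph{trajectory} is a curve $\gamma:[0,\tau]\to\R^n$, $\tau>0$, together with a measurable relaxed control $\alpha_A\ge0$, $\sum_A\alpha_A=1$, such that $\dot\gamma=\sum_A\alpha_Af_A(\gamma)$. It is an \emph{$A$-arc} if $\alpha_A=1$. We set $c(x,x)=0$ and, for $x\ne y$,
\[
c(x,y)=\inf\Big\{\int_0^\tau\sum_A\alpha_AK_A(\gamma)\,dt;\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}\in(0,\infty].
\]
By weak* compactness of the controls, $c$ is lower semi-continuous and the infimum is attained when finite. The triangle inequality holds. Under \ref{H1}, segments can be followed at a speed that is locally bounded below. Then $c(x,y)\le C|x-y|$ locally, and $c$ agrees with the cost defined by ordinary controls.

We record the cost as an extra coordinate. Points of $\R^{n+1}$ are written $\hx=(x,r)$, we put $e=(0,1)$, and we introduce the vector fields
\[
X_A=(f_A,K_A),
\]
which do not depend on $r$. A \emph{lift} of a trajectory is a solution $\hat\gamma$ of $\dot{\hat\gamma}=\sum_A\alpha_AX_A$ lying above $\gamma$.

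A \emph{calibration} is a reflexive and transitive relation $\succeq$ on $\R^{n+1}$, whose graph is a Souslin set, such that
\begin{enumerate}[label=(\roman*)]
\item $\hx\succeq\hy$ implies $\hx+se\succeq\hy+se$ for all $s\in\R$;
\item $\hx\succeq\hx+se$ if and only if $s\le0$;
\item $\hat\gamma(\tau)\succeq\hat\gamma(0)$ for every lifted trajectory.
\end{enumerate}
A trajectory is \emph{tight} if also $\hat\gamma(0)\succeq\hat\gamma(\tau)$. Restrictions and concatenations of tight trajectories are tight. By (ii), tight trajectories are injective.

We say that $\succeq$ \emph{has a potential} if there is a locally Lipschitz $\psi$ such that, with $\Psi(x,r)=r-\psi(x)$, we have $\hx\succeq\hy$ exactly when $\Psi(\hx)\ge\Psi(\hy)$.

\begin{proposition}\label{prop:order}
Suppose $V(\mu,\nu)<\infty$ and let $\pi$ be an optimal plan. There is a calibration such that, for $\pi$-a.e.\ $(x,y)$ with $x\ne y$, all minimizing trajectories from $x$ to $y$ are tight. Under {\normalfont\ref{H1}} it can be chosen to have a potential.
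\end{proposition}

\begin{proof}
For a lower semi-continuous cost with values in $[0,\infty]$, an optimal plan of finite cost is concentrated on a $c$-cyclically monotone Borel set $\Gamma\subset\{c<\infty\}$; see \cite{AP}. Declare $(x,r)\succeq(x',r')$ if there are $k\ge0$ and $(x_1,y_1),\dots,(x_k,y_k)\in\Gamma$ such that, with $x_{k+1}=x'$,
\[
r'\le r-c(x_1,x)+\sum_{i=1}^k\big[c(x_i,y_i)-c(x_{i+1},y_i)\big].
\]
The graph is a countable union of projections of Borel sets. Transitivity follows from the triangle inequality, (i) and (iii) are clear, and (ii) follows from the triangle inequality and cyclical monotonicity. For $(x,y)\in\Gamma$ we have $(x,0)\succeq(y,c(x,y))$, which gives tightness.

Under \ref{H1}, let $\psi(x)=\sup\{r;\ (0,0)\succeq(x,r)\}$, a number between $-c(x,0)$ and $c(0,x)$. By (i) and transitivity, $\hx\succeq\hy$ implies $\Psi(\hx)\ge\Psi(\hy)$. In particular $\psi(y)-\psi(x)\le c(x,y)$, so $\psi$ is locally Lipschitz. The relation defined by $\Psi$ is a calibration containing $\succeq$, and we use it instead.
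\end{proof}

\section{Generic costs and generic dynamics}\label{sec:generic}

We write $[X,Y]=DY\,X-DX\,Y$ and
\[
Y^0_{AB}=X_B,\qquad Y^{k+1}_{AB}=[X_A,Y^k_{AB}].
\]
An \emph{adjoint solution} along a trajectory is a solution $\ell(t)\in\R^{n+1}$ of $\dot\ell=-\sum_A\alpha_ADX_A^\top\ell$. For every smooth field $Y$ it satisfies
\begin{equation}\label{eqn:bracket}
\frac{d}{dt}\,\ell\cdot Y=\sum_A\alpha_A\,\ell\cdot[X_A,Y].
\end{equation}
The number $\ell\cdot e$ is constant. We call $\ell$ \emph{normal} if it is nonzero and \emph{abnormal} otherwise. Abnormal solutions, and their products with brackets of the $X_A$, do not depend on $K$. A function is \emph{flat} at a point if it vanishes there with all its derivatives.

The generic conditions concern two model objects.

A \emph{chain of length $N$} consists of controls $A_1,\dots,A_{N+1}$ with $A_j\ne A_{j+1}$, and an injective trajectory made of an $A_1$-arc, \dots, an $A_N$-arc. Let $q_j$ be the end of the $j$-th arc. An adjoint solution is a \emph{costate of the chain} if $\ell\cdot X_{A_{j+1}}=0$ at $q_j$ for $1\le j\le N$.

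A \emph{singular germ} consists of a set $F\subset\A$ with $|F|\ge2$, smooth functions $\alpha_A(t)$, $A\in F$, defined near $t=0$, of any sign and with sum $1$, and a solution of $\dot q=\sum_{A\in F}\alpha_Af_A(q)$ with $\dot q(0)\ne0$. An adjoint solution is a \emph{costate of the germ} if $\ell\cdot X_A$ is flat at $t=0$ for every $A\in F$.

The conditions on the running cost are the following.
\begin{enumerate}[label=\textbf{K\arabic*}]
\item\label{K1} If $A\ne B$ and $f_A(q)\ne0$, no normal covector annihilates all the $Y^k_{AB}(q)$.
\item\label{K2} There is $N$ such that, if a chain of length $N$ has a normal costate, then for each abnormal costate $\lambda$ there is $j$ with $\lambda\cdot Y^k_{A_jA_{j+1}}=0$ at $q_j$ for all $k$.
\item\label{K3} Suppose a singular germ has a normal costate, $\lambda$ is an abnormal adjoint solution, and $Y$ is one of the $X_A$ or an iterated bracket of them. If $\lambda\cdot Y$ is flat at $t=0$, then $\lambda\cdot[X_A,Y]=0$ at $t=0$ for all $A\in F$.
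\end{enumerate}
The conditions on the dynamics are the following.
\begin{enumerate}[label=\textbf{F\arabic*}]\setcounter{enumi}{-1}
\item\label{F0} Almost every $q$ is in \emph{general position}: any $n$ or fewer of the vectors $f_A(q)$ are linearly independent.
\item\label{F1} If $A\ne B$ and $f_A(q)\ne0$, the vectors $Y^k_{AB}(q)$ span $\R^{n+1}$.
\item\label{F2} There is $N$ such that no chain of length $N$ has two independent costates.
\item\label{F3} No singular germ has two independent costates.
\end{enumerate}

A subset $\mathcal B$ of a Fr\'echet space has \emph{infinite codimension} if $\mathcal B+Q$ is meagre for every finite dimensional subspace $Q$. We use the following standard form of Thom's transversality argument.

\begin{lemma}\label{lem:Thom}
Let $\mathcal P$ be a Fr\'echet space and $M$ a manifold. Let $G$ be a continuous map from an open subset of $M\times\mathcal P$ to $\R^m$, which is smooth when the second variable is restricted to any finite dimensional affine subspace. Suppose that at each zero of $G$ the derivative in the second variable is onto. If $\mathcal B\subset\mathcal P$ is the projection of $\{G=0\}$, then $\mathcal B+Q$ is meagre whenever $\dim Q<m-\dim M$.
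\end{lemma}

\begin{proof}
Replacing $M$ by $M\times Q$, we may take $Q=0$. The zero set is a countable union of closed sets $C$, each lying over a compact subset of $M$. The projection of $C$ is closed. Let $P_0$ belong to it. The fibre of $C$ over $P_0$ is compact, so there is a finite dimensional subspace $L\subset\mathcal P$ on which the derivative is onto along the whole fibre. Near the fibre, the zeros in $M\times(P_0+L)$ form a manifold of dimension less than $\dim L$. Hence, near $P_0$, the projection of $C$ meets $P_0+L$ in a null set, and it has empty interior.
\end{proof}

\begin{proposition}\label{prop:generic}\leavevmode
\begin{enumerate}[label={\normalfont(\alph*)}]
\item For fixed $f$, the set of $K\in(C_b^\infty)^{\A}$ violating one of {\normalfont\ref{K1}--\ref{K3}} has infinite codimension.
\item For fixed positive $K$, the set of $f\in(C_b^\infty)^{n\times\A}$ violating one of {\normalfont\ref{F0}--\ref{F3}} has infinite codimension.
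\end{enumerate}
\end{proposition}

\begin{proof}
We show that a violation gives a solution of one of countably many systems as in Lemma \ref{lem:Thom}, in which the equations outnumber the unknowns by as much as we wish.

We perturb the $X_A$ by functions times constant vectors $w$, with $w\in\R e$ in case (a) and $w\in\R^n\times\{0\}$ in case (b). In case (a), $w\mapsto\ell\cdot w$ is onto if $\ell$ is normal. In case (b), if independent covectors $\ell_1,\dots,\ell_i$ annihilate some $X_A(q)$, then their $\R^n$-components are independent because $K_A>0$. Thus $w\mapsto(\ell_1\cdot w,\dots,\ell_i\cdot w)$ is onto.

\emph{Conditions {\normalfont\ref{K1}} and {\normalfont\ref{F1}}.} The unknowns are $q$ and $\ell$, and the equations are $\ell\cdot Y^j_{AB}(q)=0$ for $j\le k$, with $k$ arbitrary. By \eqref{eqn:bracket}, these are the derivatives at $t=0$ of $\ell\cdot X_B$ along the $A$-arc from $q$. Take $\theta\in C_c^\infty$ equal to $t+O(t^2)$ along this arc. Adding $\theta^jw$ to $X_B$ changes $\ell\cdot X_B$ by $(\ell(0)\cdot w)t^j+O(t^{j+1})$. The derivative of the system is therefore triangular and onto.

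\emph{Condition {\normalfont\ref{F0}}.} Take a smallest family of $j\le n$ fields that is dependent on a set of positive measure. At a suitable density point $q$ of this set, some $j\times j$ minor is flat, while the cofactor of one entry of its last column is nonzero. Perturbing that entry prescribes arbitrarily many derivatives of the minor at $q$, and $q$ is the only unknown.

\emph{Conditions {\normalfont\ref{K2}} and {\normalfont\ref{F2}}.} Fix $A_1,\dots,A_{N+1}$. A chain is given by its initial point and the durations $t_1,\dots,t_N$, and it satisfies the open condition that $q_j$ is not on the first $j-1$ arcs. Add $\varphi w$ to $X_{A_{j+1}}$, where $\varphi(q_j)=1$ and $\varphi$ vanishes near those arcs. Since $A_j\ne A_{j+1}$, the first $j$ arcs and the adjoint solutions along them are unchanged. So are the first $j-1$ costate equations, while the $j$-th changes by $\ell\cdot w$. The derivative is again triangular and onto.

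For \ref{F2}, two independent costates give $2N$ equations in $N+3n+2$ unknowns.

If \ref{K2} fails for $N$, then for each $j$ there is $k_j$ such that $g_j:=\lambda\cdot Y^{k_j}_{A_jA_{j+1}}(q_j)$ vanishes while $\partial g_j/\partial t_j\ne0$. As $g_j$ does not depend on $t_i$ for $i>j$, these conditions confine the initial point, the initial value of $\lambda$ and the durations to a manifold of dimension $2n$, which does not depend on $K$. A normal costate with $\ell\cdot e=1$ then gives $N$ equations in $3n$ unknowns.

\emph{Conditions {\normalfont\ref{K3}} and {\normalfont\ref{F3}}.} Fix $F$ and $A_0\in F$ with $\alpha_{A_0}(0)\ne0$. For each costate we keep the $(|F|-1)(k+1)$ equations stating that the $k$-jets of $\ell\cdot X_A$, $A\in F\setminus\{A_0\}$, vanish. Take $\theta\in C_c^\infty$ with $\theta(q(t))=t+O(t^2)$. Add $\theta^jw_A$ to $X_A$, where $w_A$ is arbitrary for $A\ne A_0$ and $\sum_A\alpha_A(0)w_A=0$. Since $\sum_A\alpha_A(t)w_A=O(t)$, the first variations of $q$ and $\ell$ are $O(t^{j+2})$ and $O(t^{j+1})$. That of $\ell\cdot X_A$ is thus $(\ell(0)\cdot w_A)t^j+O(t^{j+1})$, and the derivative is onto.

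For \ref{F3}, replace $\alpha$ by its Taylor polynomial of degree $k$. We get $2(|F|-1)(k+1)$ equations in $(|F|-1)(k+1)+3n+2$ unknowns.

If \ref{K3} fails, put $b_A=\lambda\cdot[X_A,Y]$. Then $\sum_A\alpha_Ab_A$ is flat by \eqref{eqn:bracket}, $\sum_A\alpha_A=1$, and $b(0)\ne0$. Hence $b_B(0)\ne b_{B'}(0)$ for some $B,B'\in F$. Up to flat terms, these two linear relations express $\alpha_B$ and $\alpha_{B'}$ through $q$, $\lambda$ and the other components of $\alpha$, in a way that does not involve $K$. Drop the flat terms and replace the other components by their Taylor polynomials of degree $k$. This does not affect the $k$-jets of $\ell\cdot X_A$. The normal costate now gives $(|F|-1)(k+1)$ equations in $(|F|-2)(k+1)+3n$ unknowns.
\end{proof}

\section{Costates and switching times}\label{sec:necessary}

Let $\gamma$ be any trajectory. Denote by $S_A\subset[0,\tau]$ the support of the measure $\alpha_A\,dt$. A \emph{costate} of $\gamma$ is an adjoint solution with
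\[
\ell\cdot X_A=0\quad\hbox{on }S_A,\hbox{ for every }A.
\]
The initial values of the costates form a vector space $\Lambda$, and $\Lambda^\perp$ denotes the space of vectors it annihilates.

\begin{lemma}\label{lem:variation}
Let $\gamma$ be tight, let $\hx$ lie above $\gamma(0)$, and let $\xi_1,\dots,\xi_k\in\Lambda^\perp$. There is a smooth map $\sigma$ from a neighbourhood of $0\in\R^k$ to $\R^{n+1}$ with
\[
\sigma(0)=\hx,\qquad\partial_i\sigma(0)=\xi_i,\qquad\hx\succeq\sigma(s)\ \hbox{ for all }s.
\]
In particular $\Lambda\ne0$.
\end{lemma}

\begin{proof}
For $\beta\in L^\infty([0,\tau];\R^\A)$ of norm less than $1$, solve the lifted equation backwards from $\hat\gamma(\tau)$ with the control $\alpha_A(1+\beta_A)$, and let $\hx(\beta)$ be the value at time $0$. After a change of time this solution is a lifted trajectory, so $\hx\succeq\hat\gamma(\tau)\succeq\hx(\beta)$. For every adjoint solution,
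\[
\ell(0)\cdot D\hx(0)\beta=-\int_0^\tau\sum_A\alpha_A\beta_A\,\ell\cdot X_A\,dt.
\]
Hence the range of $D\hx(0)$ is $\Lambda^\perp$. Choose preimages $\beta_i$ of the $\xi_i$ and put $\sigma(s)=\hx(\sum s_i\beta_i)$. If $\Lambda$ were $0$, we could make $\sigma$ a local diffeomorphism, contradicting (ii).
\end{proof}

The next lemma extracts a smooth germ from a merely measurable control. A \emph{portion} of a set $P\subset\R$ is a nonempty intersection of $P$ with an open interval.

\begin{lemma}\label{lem:perfect}
Let $Z_A$, $A\in F$, be smooth vector fields on $\R^d$. Let $\dot z=\sum_A\alpha_AZ_A(z)$ on an open interval, with $\alpha$ a relaxed control, and let $P$ be a nonempty subset of the interval without isolated points. There are $t_0\in P$ and smooth functions $a_A(t)$, with $\sum_Aa_A=1$ and $a_A(0)\ge0$, such that the solution of
\[
\dot{\bar z}=\sum_Aa_A(t)Z_A(\bar z),\qquad\bar z(0)=z(t_0),
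\]
has the following property: if $g$ is smooth and vanishes on $z(P)$, then $g\circ\bar z$ is flat at $0$.
\end{lemma}

\begin{proof}Choose a portion $P_1$ and a smooth submanifold $M\supset z(P_1)$ with $\dim M$ as small as possible. If a smooth function on $M$ vanishes on $z(P_2)$ for a portion $P_2\subset P_1$, then so does its differential; otherwise its zero set would contradict minimality. Applying this to its partial derivatives, we see that it is flat on $z(P_2)$. After shrinking $P_1$, take coordinates $z=(u,v)$ in which $M=\{v=0\}$.

Consider the following linear system for $a\in\R^F$:
\begin{equation}\label{eqn:system}
\sum_Aa_A=1,\qquad\sum_Aa_A\,dv\big(Z_A(z)\big)=0.
\end{equation}
At $z(t)$, $t\in P_1$, it has a nonnegative solution, namely any limit of the averages of $\alpha$ between $t$ and points $t_j\to t$ of $P_1$. Choose $t_0\in P_1$ where the rank of the system is largest, and select a maximal independent set of rows at $z(t_0)$ that includes the first. Solve the selected equations by a smooth function $a(z)$ whose value at $z(t_0)$ is a nonnegative solution of \eqref{eqn:system}. For $t\in P_1$ near $t_0$ the system is consistent and the selected rows span the others, so $a(z(t))$ solves all of it.

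Thus, for $Z=\sum_Aa_A(z)Z_A$, the restriction of $dv(Z)$ to $M$ is flat at $z(t_0)$. Along the integral curve $\bar z=(u,v)$ of $Z$ from $z(t_0)$, we have $|\dot v|\le C|v|+C_k|t|^k$ for every $k$, so $v$ is flat at $0$. Finally $g(\bar z)=g(u,0)+O(|v|)$ is flat, because $g|_M$ is flat at $z(t_0)$.
\end{proof}

Let $\Sigma$ be the closed set of times that lie in at least two of the sets $S_A$. On an interval disjoint from $\Sigma$ only one control is used. So if $\gamma$ does not begin with an $A$-arc for any $A$, then $\Sigma$ accumulates at $0$.

\begin{proposition}\label{prop:switching}
Let $\gamma$ be an injective trajectory from $x$ that does not begin with an $A$-arc for any $A$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item Suppose {\normalfont\ref{K2}} and {\normalfont\ref{K3}} hold and $\gamma$ has a normal costate. Then there are $A\ne B$ with $0\in S_A\cap S_B$ such that every abnormal element of $\Lambda$ annihilates all the $Y^k_{AB}(x)$.
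\item Suppose {\normalfont\ref{F2}} and {\normalfont\ref{F3}} hold and $x$ is in general position. Then $\dim\Lambda\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $N$ be given by \ref{K2} or \ref{F2}. We claim that for each small $\delta>0$ one of the following holds.
\begin{enumerate}[label=(\Roman*)]
\item The restriction of $\gamma$ to $(0,\delta)$ contains a chain of length $N$, followed by an $A_{N+1}$-arc.
\item There are an open interval $I\subset(0,\delta)$, a set $F\subset\A$ with $|F|\ge2$, and a nonempty $P\subset I$ without isolated points, such that only controls in $F$ are used on $I$ and $P\subset S_A$ for all $A\in F$.
\end{enumerate}
If (I) fails, an open subinterval of $(0,\delta)$ containing no accumulation point of $\Sigma$ contains at most $N$ points of $\Sigma$. Hence the set $\Sigma'$ of accumulation points of $\Sigma$ in $(0,\delta)$ is nonempty and has no isolated points. Choose $t\in\Sigma'$ for which $F=\{A;\ t\in S_A\}$ has least cardinality. As the $S_A$ are closed, (II) holds with a small interval $I$ around $t$ and $P=\Sigma'\cap I$.

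(a) Fix a normal costate $\ell$ and an abnormal costate $\lambda$. We show that for each $\delta$ there are $A\ne B$ and a time in $(0,\delta)\cap S_A\cap S_B$ at which $\lambda$ annihilates all the $Y^k_{AB}$. In case (I) this is \ref{K2}.

In case (II), we show by induction that $\lambda$ annihilates on $P$ all iterated brackets of the $X_A$, $A\in F$. Suppose that $\lambda\cdot Y=0$ on $P$, but that $\lambda\cdot[X_B,Y]$ is nonzero somewhere on $P$, with $B\in F$. It is then nonzero throughout a portion. Apply Lemma \ref{lem:perfect} to $z=(\gamma,\lambda,\ell)$ and this portion. Along the resulting curve, $\lambda\cdot Y$ and all the $\ell\cdot X_A$, $A\in F$, are flat. Its velocity $\sum a_A(0)f_A$ is nonzero, because the normal covector $\ell$ annihilates $\sum a_A(0)X_A$ and $\sum a_A(0)K_A>0$. This singular germ contradicts \ref{K3}.

Letting $\delta\to0$, we find $A\ne B$ with $0\in S_A\cap S_B$ such that $\lambda(0)$ annihilates all the $Y^k_{AB}(x)$. A real vector space is not a finite union of proper subspaces, so one pair serves for all $\lambda$.

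(b) Let $\ell_1,\ell_2$ be independent costates, and take $\delta$ so small that $\gamma(t)$ is in general position for $t<\delta$. Case (I) contradicts \ref{F2}. In case (II), apply Lemma \ref{lem:perfect} to $(\gamma,\ell_1,\ell_2)$. This contradicts \ref{F3} unless $\sum a_A(0)f_A=0$ at $\gamma(t_0)$. In that event $\ell_1$ is abnormal, as above, so the vectors $f_A(\gamma(t_0))$, $A\in F$, lie in a hyperplane. By Carath\'eodory's theorem, $0$ is a convex combination of at most $n$ of them, contrary to general position.
\end{proof}

\section{When optimal plans are given by maps}\label{sec:maps}

Let $\Phi^X_s$ denote the flow of a field $X$. If diffeomorphisms $\phi_j$ tend to the identity in $C^1_{\rm loc}$ and $E$ is measurable, then $1_E\circ\phi_j\to1_E$ in $L^1_{\rm loc}$. Along a subsequence, therefore,
\begin{equation}\label{eqn:recurrence}
\hbox{for a.e.\ }z\in E,\qquad\phi_j(z)\in E\ \hbox{ for all large }j.
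\end{equation}

Fix a calibration. A covector $\ell$ \emph{supports} it at $\hx$ if, whenever $s_j\downarrow0$ and $v_j\to v$ with $\ell\cdot v<0$, we have $\hx\succeq\hx+s_jv_j$ for large $j$. A point $\hx$ is \emph{level} for a pair of fields $(X,Y)$ if there are $v\in\mathbb Q^{n+1}$ and an integer $j\ge1$ such that
\begin{equation}\label{eqn:level}
\hx\succeq\Phi^Z_s(\hx)+s^2v\qquad\hbox{for }Z\in\{X,Y\}\hbox{ and all rational }|s|<1/j.
\end{equation}

\begin{lemma}\label{lem:Frobenius}
Let $X,Y$ be vector fields on $\R^{n+1}$, bounded together with each of their derivatives. For almost every $\hx$ that is level for $(X,Y)$, every covector supporting the calibration at $\hx$ annihilates $[X,Y](\hx)$.
\end{lemma}

\begin{proof}
Fix $v$ and $j$, and let $E$ be the set of points satisfying \eqref{eqn:level}. It is Souslin, hence measurable. Fix an integer $m\ge1$. For small rational $s>0$, apply the diffeomorphism $\hy\mapsto\Phi^Z_s(\hy)+s^2v$ first $m$ times with $Z=X$, and then $m$ times with each of $Y$, $-X$, $-Y$ in turn. Given $\hx$, let $\hx_0,\dots,\hx_{4m}$ be the orbit of these $4m$ maps that ends at $\hx_{4m}=\hx$. The commutator formula gives
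\[
\hx_0=\hx-s^2\big(m^2[X,Y](\hx)+4mv\big)+O(s^3).
\]
Each map $\hx\mapsto\hx_i$ tends to the identity in $C^1$ as $s\to0$. By \eqref{eqn:recurrence}, for a.e.\ $\hx\in E$ and every $m$, there is a sequence $s\to0$ along which all the $\hx_i$ belong to $E$. Then $\hx_0\succeq\hx_1\succeq\dots\succeq\hx$.

Suppose $\ell$ supports the calibration at such an $\hx$, and $\ell\cdot[X,Y](\hx)>0$. Choose $m$ with $\ell\cdot(m[X,Y](\hx)+4v)>0$. For small $s$ in the sequence,
\[
\hx\succeq\hx_0+s^3e\succeq\hx+s^3e,
\]
which contradicts (ii). Exchanging $X$ and $Y$ excludes the other sign.
\end{proof}

\begin{theorem}\label{thm:bang}
Assume {\normalfont\ref{H0}}, let $\succeq$ be a calibration, and suppose that either
\begin{enumerate}[label={\normalfont(\alph*)}]
\item {\normalfont\ref{K1}--\ref{K3}} hold and $\succeq$ has a potential, or
\item {\normalfont\ref{F0}--\ref{F3}} hold.
\end{enumerate}
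Then for Lebesgue almost every $x$ there is a control $A(x)$ such that every tight trajectory from $x$ begins with an $A(x)$-arc.
\end{theorem}

\begin{proof}
We discard a null set of points $x$, so that Lemma \ref{lem:Frobenius} applies at some $\hx$ above $x$ to all the pairs $(X_A,Y^k_{AB})$. We also arrange that $\psi$ is differentiable at $x$ in case (a), and that $x$ is in general position in case (b). In Steps 1 and 2, suppose that $\gamma$ is a tight trajectory from $x$ that does not begin with an $A$-arc for any $A$.

\emph{Step 1: case {\normalfont(a)}.} The covector $\ell=\nabla\Psi(\hx)$ is normal and supports the calibration at $\hx$. The maps $\sigma$ of Lemma \ref{lem:variation} satisfy $\Psi\circ\sigma\le\Psi(\hx)$. So $\ell$ annihilates $\Lambda^\perp$, that is, $\ell\in\Lambda$.

If $Z$ is a smooth field with $Z(\hx)\in\Lambda^\perp$, the same lemma gives a curve $\sigma(s)=\Phi^Z_s(\hx)+O(s^2)$. Since $\Psi$ is locally Lipschitz,
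\[
\Psi\big(\Phi^Z_s(\hx)\big)\le\Psi(\hx)+Cs^2.
\]
Thus $\hx$ is level for any two such fields, with $v$ a large negative multiple of $e$.

Take $A,B$ from Proposition \ref{prop:switching}(a), so that $X_A(\hx),X_B(\hx)\in\Lambda^\perp$. The space $\Lambda$ is spanned by $\ell$ and its abnormal elements. If $\ell\cdot Y^k_{AB}(\hx)=0$, it follows that $Y^k_{AB}(\hx)\in\Lambda^\perp$, and Lemma \ref{lem:Frobenius} gives $\ell\cdot Y^{k+1}_{AB}(\hx)=0$. By induction $\ell$ annihilates all the $Y^k_{AB}(\hx)$. Moreover $f_A(x)\ne0$, since $\ell$ is normal and annihilates $X_A(\hx)$. This contradicts \ref{K1}.

\emph{Step 2: case {\normalfont(b)}.} Choose $A\ne B$ with $0\in S_A\cap S_B$; by general position, $f_A(x)\ne0$. By Lemma \ref{lem:variation} and Proposition \ref{prop:switching}(b), $\Lambda$ is a line, and there is a smooth function $g$ on a ball around $\hx$ such that $g(\hx)=0$, the gradient $\ell=\nabla g(\hx)$ spans $\Lambda$, and $\hx\succeq\hy$ whenever $g(\hy)=0$.

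If $g$ vanished along all short lifted trajectories from $\hx$, then all the derivatives $X_{A_1}\cdots X_{A_k}g(\hx)$ would vanish, contradicting \ref{F1}. So some control leads from $\hx$, inside the ball, to a point where $g\ne0$. After changing the sign of $g$ and $\ell$ if necessary, $g>0$ there. If $\hy$ is close to $\hx$ and $g(\hy)<0$, the same control takes $\hy$ across $\{g=0\}$. By (iii),
\[
\hx\succeq\hy\qquad\hbox{for all $\hy$ near $\hx$ with }g(\hy)\le0.
\]
Hence $\ell$ supports the calibration at $\hx$, and $\hx$ is level for any two fields that $\ell$ annihilates at $\hx$. Starting from $X_A$ and $X_B$, Lemma \ref{lem:Frobenius} shows inductively that $\ell$ annihilates all the $Y^k_{AB}(\hx)$. This again contradicts \ref{F1}.

\emph{Step 3: the initial control is unique.} Let $A\ne B$, and let $E_0$ be the set of points from which both a tight $A$-arc and a tight $B$-arc start. It is measurable, and $f_A\ne0$ on it. Suppose it has positive measure. By \eqref{eqn:recurrence} there are measurable sets $E_0\supset E_1\supset\cdots$, of full measure in $E_0$, such that the $A$-arc and the $B$-arc from each point of $E_{i+1}$ meet $E_i$ at arbitrarily small positive times.

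Start from a point $x\in E_{2n+2}$ that was not discarded. We build a tight trajectory in rounds, beginning with the constant path, for which we put $\Lambda=\R^{n+1}$. Suppose the current path ends in $E_{i+2}$, and let $\ell$ be a nonzero costate, normal in case (a). Continue with the control $A$. By \ref{K1} or \ref{F1}, $\ell\cdot X_B$ is not flat at the start of this arc, so it is nonzero at all small positive times. At such a time, when the arc is in $E_{i+1}$, switch to $B$, and stop shortly afterwards in $E_i$. The extended trajectory is tight, its costates are costates of the old one, and $\ell$ is no longer among them.

In case (a), one round removes $\nabla\Psi(\hx)$, although by Step 1 it is a costate of every tight trajectory from $x$. In case (b), at most $n+1$ rounds give $\Lambda=0$, contrary to Lemma \ref{lem:variation}.
\end{proof}

\begin{remark}
The theorem has content even for a single target $y$. The set $\{x;\ c(x,y)<\infty\}\times\{y\}$ is cyclically monotone, and the proof of Proposition {\normalfont\ref{prop:order}} applies to it. Under the hypotheses of the next theorem, the points from which some optimal trajectory to $y$ begins with a singular arc, or with infinitely many switchings, thus form a null set. Nothing is claimed about the later part of the trajectories.
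\end{remark}

\begin{theorem}\label{thm:Monge}
Assume {\normalfont\ref{H0}}, and suppose that either
\begin{enumerate}[label={\normalfont(\alph*)}]
\item {\normalfont\ref{H1}} and {\normalfont\ref{K1}--\ref{K3}} hold, or
\item {\normalfont\ref{F0}--\ref{F3}} hold.
\end{enumerate}
Then for every absolutely continuous $\mu$ and every $\nu$ with $V(\mu,\nu)<\infty$, there is a Borel map $T$ satisfying \eqref{eqn:Monge}.

In particular, this holds for every $f$ satisfying {\normalfont\ref{H1}} and all positive $K$ outside a set of infinite codimension, and for every positive $K$ and all $f$ outside a set of infinite codimension.
\end{theorem}

\begin{proof}
Take an optimal plan $\pi$ and the calibration of Proposition \ref{prop:order}. On the set of points from which no tight trajectory starts, $\pi$ does not move mass, and we put $T(x)=x$. By Theorem \ref{thm:bang}, the rest of $\R^n$ splits, up to a null set, into countably many Borel pieces with the following properties: $A(x)=A$ is constant on the piece, and the piece lies in a relatively compact flow box, with coordinates $(\zeta,s)$ in which $f_A=\partial_s$. It suffices to treat the part of $\pi$ that starts in one piece. We normalize it to be the law of a random pair $(x,y)$, and write $x=(\zeta,s)$.

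Let $k$ be a bounded smooth function on the box with $\partial_sk=K_A$. If $y\ne x$, a minimizing trajectory from $x$ to $y$ begins with an $A$-arc, so
\begin{equation}\label{eqn:split}
c(x,y)=k(z)-k(x)+c(z,y)
\end{equation}
for $z=(\zeta,s')$ and all $s'>s$ close to $s$. Let $s'$ be the first rational number greater than $s$, in a fixed enumeration, for which $z$ is in the box and \eqref{eqn:split} holds. If $y=x$, let $s'=s$. Then $z$ is a Borel function of $(x,y)$ and \eqref{eqn:split} holds almost surely. Moreover $s'\ge s$, and $y=z$ whenever $s'$ is irrational.

Given $\zeta$, the law of $s$ has no atoms. Its conditional distribution function, evaluated at $s$, is therefore a variable $U$ that is uniform on $(0,1)$ and independent of $\zeta$. Let $G_\zeta$ be the conditional distribution function of $s'$, let $\tilde s$ be its quantile of order $U$, and put $\tilde z=(\zeta,\tilde s)$. Then $\tilde z$ is a function of $x$ with the same law as $z$. Since $s'\ge s$, we also have $\tilde s\ge s$ almost surely, and so $c(x,\tilde z)\le k(\tilde z)-k(x)$.

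Choose a Borel map $R$ such that $R(z,\cdot)$ pushes Lebesgue measure on $(0,1)$ to the conditional law of $y$ given $z$; see \cite[Lemma 3.22]{Ka}. If $\tilde s$ is a jump point of $G_\zeta$, define
\[
T(x)=R\Big(\tilde z,\ \frac{U-G_\zeta(\tilde s-)}{G_\zeta(\tilde s)-G_\zeta(\tilde s-)}\Big).
\]
Given $\tilde z$, the second argument is uniform. Otherwise define $T(x)=\tilde z$; note that when $s'$ is not a jump point, it is almost surely irrational, and $y=z$. It follows that $(\tilde z,T(x))$ has the law of $(z,y)$. Thus $T(x)$ has the law of $y$, and
\[
\mathbb E\,c\big(x,T(x)\big)\le\mathbb E\big[k(\tilde z)-k(x)+c\big(\tilde z,T(x)\big)\big]=\mathbb E\,c(x,y).
\]
The last assertion follows from Proposition \ref{prop:generic}.
\end{proof}

Selecting measurably a minimizing trajectory from $x$ to $T(x)$, we obtain an optimal stopping plan in the sense of \cite{GKP} whose end time is a function of the initial point.

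\section{Two examples without optimal maps}\label{sec:examples}

Both examples use a family of disjoint curves and a set of positive area that meets each curve at most once. With segments in $\R^3$, such sets go back to Larman \cite{La}. They were used in \cite{AKP} to refute a step in Sudakov's argument, though not the existence of optimal maps. Planar constructions related to ours appear in \cite{ABC}.

\begin{lemma}\label{lem:Nikodym}
There are a compact totally disconnected space $\Omega$ and $1$-periodic, $1$-Lipschitz functions $h_\omega$, $\omega\in\Omega$, such that $(t,\omega)\mapsto(t,h_\omega(t))$ is a homeomorphism of $\R\times\Omega$ onto a closed set $Z\subset\R^2$. Moreover, some compact set $D\subset Z\cap[0,1]^2$ of positive area meets each graph at most once.
\end{lemma}

\begin{proof}
Put $\epsilon_k=2^{-k-3}$ for $k\ge1$. Choose smooth $1$-periodic functions $\chi_k:\R\to[0,1]$ and a compact set $J\subset(0,1)$ of positive length, such that $\chi_k(t)$ is the $k$-th binary digit of $t$ for all $k$ and all $t\in J$. For this it suffices to smooth the $k$-th digit on an open set of length $\epsilon_k$. Let $z_k=3\epsilon_k+(1-6\epsilon_k)(1-\chi_k)$, and consider the disjoint intervals
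\[
I_{k,0}(t)=[\epsilon_k,\ z_k(t)-\epsilon_k],\qquad I_{k,1}(t)=[z_k(t)+\epsilon_k,\ 1-\epsilon_k].
\]
When $\chi_k(t)=b\in\{0,1\}$, the interval $I_{k,b}(t)$ has length $1-5\epsilon_k$.

Take integers $m_k\ge2^k(1+\|\chi_k'\|_\infty)$. For $0\le j<m_k$ and $b\in\{0,1\}$, let $L^t_{k,j,b}$ be the increasing affine map of $[0,1]$ onto $(j+I_{k,b}(t))/m_k$. Its slope is at most $1/2$, and its derivative in $t$ is at most $2^{-k}$ in absolute value. Let $\Omega$ be the space of sequences $\omega=(j_k,b_k)_{k\ge1}$, and put
\[
h_\omega(t)=\lim_{k\to\infty}L^t_{1,j_1,b_1}\circ\dots\circ L^t_{k,j_k,b_k}(0).
\]
The limit is uniform, and its Lipschitz constant is at most $\sum_k2^{-k}=1$. For fixed $k$ and $t$ the maps $L^t_{k,j,b}$ have disjoint ranges. So $(t,\omega)\mapsto(t,h_\omega(t))$ is injective; it is also continuous and proper.

Let $D$ consist of the points $(t,h_\omega(t))$ with $t\in J$ and $b_k=\chi_k(t)$ for all $k$. It is compact, and its section over each $t\in J$ has length $\prod_k(1-5\epsilon_k)>0$. The graph of $h_\omega$ can meet $D$ only at $t=\sum_kb_k2^{-k}$.
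\end{proof}

Fix a nonnegative $W\in C_b^\infty(\R^2)$ whose zero set is exactly $Z$. After multiplying by a constant, it is as close to $0$ in $C_b^\infty$ as we wish. Let $\mu_0$ be normalized Lebesgue measure on $D$, and let $\pi_0$ be the plan that sends half of the mass at $x$ to $x+(2,0)$ and half to $x+(4,0)$. Its second marginal $\nu_0$ has a bounded density, and its support is disjoint from that of $\mu_0$.

\begin{proposition}\label{prop:examples}
In each of the following cases the optimal plan is unique, has finite cost, and is not induced by a map.
\begin{enumerate}[label={\normalfont\Alph*.}]
\item In $\R^2$, take the four velocities $(\pm1,\pm1)$, the running cost $K_A=1+W$, and the marginals $\mu_0,\nu_0$.
\item In $\R^3$, take the two fields $f_\pm(q)=(1,\pm1,W(q_1,q_2))$, any running cost satisfying {\normalfont\ref{H0}}, and the products of $\mu_0$ and $\nu_0$ with Lebesgue measure on $[0,1]$.
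\end{enumerate}
\end{proposition}

\begin{proof}
We first note that $\pi_0$ is the only plan in $\Pi(\mu_0,\nu_0)$ concentrated on pairs that lie on a common graph. Indeed, if $y\in D+(i,0)$ with $i\in\{2,4\}$, then by periodicity the only point of $D$ on the graph through $y$ is $y-(i,0)$. Also, a continuous curve in $Z$ stays on one graph.

A. The relaxed velocities fill the square $[-1,1]^2$. Hence $c(x,y)\ge y_1-x_1$. When $y_1>x_1$, equality holds exactly when some trajectory from $x$ to $y$ has $\dot\gamma_1=1$ and stays in $Z$, that is, when $x$ and $y$ are on a common graph. Every plan has $\int(y_1-x_1)\,d\pi=3$. So $\pi_0$ is the only optimal plan.

B. Along any trajectory the third coordinate is non-decreasing. It has the same law under both marginals, so a plan of finite cost satisfies $y_3=x_3$. Its trajectories then project into $Z$. The plan is therefore $\pi_0$ in the first two coordinates and the identity in the third, and this plan does have finite cost.
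\end{proof}

Example A satisfies \ref{H1}, so the exceptional set of costs in Theorem \ref{thm:Monge}(a) cannot be removed. Example B shows that without \ref{H1} no choice of $K$ need help, and that the exceptional set of dynamics in (b) cannot be removed either.

\section{Connections with the classical Monge problem}\label{sec:classical}

Let $\|\cdot\|$ be a crystalline norm, and let the $f_A$ be the vertices of its unit ball. If $K_A=K$ does not depend on $A$, then $c$ is the weighted distance
\[
c(x,y)=\inf_\gamma\int K(\gamma)\,\|\dot\gamma\|\,dt.
\]
For constant $K$, optimal maps were obtained in \cite{AKP}. Example A is of this form, with the $\ell^\infty$ norm. For constant velocities the generic conditions can be replaced by an explicit one.

\begin{proposition}\label{prop:crystalline}
Assume {\normalfont\ref{H0}} and {\normalfont\ref{H1}}, with constant fields $f_A$. Suppose that
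\[
f_A\cdot\nabla K_B\ne f_B\cdot\nabla K_A\quad\hbox{almost everywhere, for all }A\ne B.
\]
Then \eqref{eqn:Monge} has a solution for every absolutely continuous $\mu$ and every $\nu$ with $V(\mu,\nu)<\infty$.
\end{proposition}

\begin{proof}
Use the calibration with potential $\psi$ from Proposition \ref{prop:order}, and let $\psi$ be differentiable at $x$. Suppose that $0\in S_A$ for some tight trajectory from $x$, and $0\in S_B$ for the same or another one, with $A\ne B$. As in Step 1 of the proof of Theorem \ref{thm:bang}, the points above $x$ are level for $(X_A,X_B)$. But
\[
\nabla\Psi\cdot[X_A,X_B]=f_A\cdot\nabla K_B-f_B\cdot\nabla K_A,
\]
so by Lemma \ref{lem:Frobenius} such points $x$ form a null set. This gives the conclusion of Theorem \ref{thm:bang}, which is all that the proof of Theorem \ref{thm:Monge} uses.
\end{proof}

For a weighted crystalline norm, the condition says that the derivative of $K$ along each difference of two vertices is nonzero almost everywhere. The weight in Example A lies between this case and the constant one: its gradient vanishes on the nowhere dense set $Z$, which has positive area.

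Two questions are not settled here. The examples use functions that are flat on $Z$, and we do not know whether an optimal map exists for \emph{every} real-analytic system with finitely many controls. Nor do we know whether Theorem \ref{thm:Monge}(a) extends to infinite control sets, for instance to generic weights on an arbitrary norm.

\end{document}
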